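# Lines, Hyperbolas and the Codimension of Failure of an Existence Theorem for Pareto Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Jiao, Wu and Zhou studied vector polynomial optimization under the Mangasarian–Fromovitz constraint qualification at infinity. They showed that, at a feasible value with bounded section, the Palais–Smale condition, the Cerami condition, $M$-tameness and properness are equivalent and yield a Pareto solution. We compute the size of the sets of constraint systems for which these statements fail. Take constraints of degree at most $d\ge2$ in $n\ge2$ variables, at most one of them an equation. The qualification fails in codimension exactly $n(d-2)+3$. The equivalence fails in the same codimension, whereas for $d\ge6$ the existence theorem fails in codimension exactly $2n(d-2)+1$. For a single inequality with $d$ odd, the last two values are proved only as lower bounds. The extremal systems degenerate along lines and hyperbolas, respectively. With up to $n-1$ equations we obtain the corresponding formulas for $d\ge5$ and $d\ge16$, with one further exception for odd $d$.

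## 1. Introduction

An existence theorem that rests on a constraint qualification raises two quantitative questions: how rarely does the qualification fail, and how rarely does the conclusion fail? We study both for the problem
$$\mathrm{Min}_{\mathbb R^p_+}\{f(x):x\in S\},\qquad S=\{x\in\mathbb R^n: g_i(x)=0\ (i\le l),\ h_j(x)\ge0\ (j\le m)\},\tag{VPO}$$
where all data are polynomial. Throughout,
$$n\ge2,\qquad d\ge2,\qquad 0\le l\le n-1,\qquad l+m\ge1,\qquad k_0:=\max\{l,1\}.$$
The constraint system $(g,h)$ ranges over $\mathcal D:=(\mathbb R[x]_{\le d})^{l+m}$. Neither $p$ nor the degree of $f$ is restricted.

### 1.1. Conditions at infinity

We use the definitions of [5]. A point $\bar x\in S$ is a *Pareto solution* if no $x\in S$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. The *section* of $f(S)$ at $\bar y$ is $f(S)\cap(\bar y-\mathbb R^p_+)$.

For $x\in S$, consider multipliers $(\tau,\lambda,\nu)\in\mathbb R^p_+\times\mathbb R^l\times\mathbb R^m_+$ with $\nu_jh_j(x)=0$ for all $j$, and the vector
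$$\ell=\sum_s\tau_s\nabla f_s(x)-\sum_i\lambda_i\nabla g_i(x)-\sum_j\nu_j\nabla h_j(x).$$
The *Rabier function* $v(x)$ is the infimum of $\|\ell\|$ subject to $\sum_s\tau_s=1$. The *tangency variety* $\Gamma(f,S)$ consists of the $x\in S$ at which $\ell=\mu x$ for some nonzero $(\tau,\lambda,\nu,\mu)$ with $\mu\in\mathbb R$.

Now take sequences in $S$ with $\|x\|\to\infty$ and $f(x)\le\bar y$. The finite limits of $f(x)$ form the set

- $\widetilde K_{\infty,\le\bar y}$ if we require $v(x)\to0$;
- $K_{\infty,\le\bar y}$ if we require $\|x\|v(x)\to0$;
- $T_{\infty,\le\bar y}$ if we require $x\in\Gamma(f,S)$.

Emptiness of these sets is called the *Palais–Smale condition*, the *Cerami condition* and *$M$-tameness* at $\bar y$, respectively. The map $f$ is *proper at $\bar y$* if $\|f(x)\|\to\infty$ along every such sequence. We omit $\bar y$ when it equals $(+\infty,\dots,+\infty)$.

The system satisfies $(\mathrm{MFCQ})_\infty$ if, at every $x\in S$ of large norm, the $\nabla g_i(x)$ are independent and some vector orthogonal to them has positive inner product with every active $\nabla h_j(x)$.

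We consider three properties of $(g,h)$. Each is required for every $p$ and every polynomial $f$.

- **(I)** $T_{\infty,\le\bar y}\subset K_{\infty,\le\bar y}$ for all $\bar y$.
- **(II)** At every $\bar y\in f(S)$ with bounded section, the Palais–Smale condition, the Cerami condition, $M$-tameness and properness are equivalent.
- **(III)** At every such $\bar y$, each of these four conditions implies that (VPO) has a Pareto solution.

Let $\mathcal B_{\rm CQ},\mathcal B_{\rm I},\mathcal B_{\rm II},\mathcal B_{\rm III}\subset\mathcal D$ be the sets on which $(\mathrm{MFCQ})_\infty$, (I), (II), (III) fail. We write $\operatorname{codim}\mathcal B\ge c$ if $\mathcal B$ lies in a semi-algebraic set of codimension at least $c$. We write $\operatorname{codim}\mathcal B=c$ if it also contains a semi-algebraic set of codimension $c$.

### 1.2. Backgrounds

The unconstrained theory is due to Kim, Phạm and Tuyen [9]. Kim, Mordukhovich, Phạm and Tuyen [8] treated arbitrary closed sets by using the limiting normal cone in place of multipliers. For the multiplier conditions above, Duan, Jiao, Wu and Zhou [5, Theorems 4.1, 4.2 and 5.1] derived (I)–(III) from $(\mathrm{MFCQ})_\infty$. They gave one system violating (I), and noted that the qualification is generic (see also [3]). Thus the four failure sets have codimension at least one. Jiao, Lee and Phạm [7] recently obtained existence results under Newton nondegeneracy at infinity, a condition that also involves $f$.

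On the geometric side, the closest results concern a single projective hypersurface with a singular curve. Slavov [11] proved that, in large degree, the largest such family is singular along a line. In positive characteristic and large degree, he proved that the second largest is singular along a conic. Tseng [12] obtained the statement about lines in an explicit range of degrees, and Pukhlikov [10] gave related estimates. The number $n(d-2)+3$ is the codimension of the line family in these works. We need estimates for systems of several polynomials, and a second threshold in characteristic zero. We know of no earlier source for these.

### 1.3. Our contributions

For $1\le k\le n-1$, put
$$\alpha_k:=kd+(n-1)(d-2)+1,\qquad \beta_k:=\begin{cases}2\alpha_k-5,&k\le n-2,\\ 2\alpha_k-n-3,&k=n-1.\end{cases}$$
Then $\alpha_1=n(d-2)+3$ and $\beta_1=2n(d-2)+1\le\beta_k$.

1. If $l\le1$ or $d\ge5$, property (I) fails in codimension exactly $\alpha_{k_0}$. So does (II), except that for one inequality and odd $d$ we prove only the lower bound. In the same range we determine $\operatorname{codim}\mathcal B_{\rm CQ}$, which can be smaller (Theorem 5.1).
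2. If $l\le1$ and $d\ge6$, or if $d\ge16$, the existence theorem (III) holds outside a set of roughly twice that codimension. Our bound is exact for even $d$, and for odd $d$ outside two listed cases. One quartic objective, up to affine changes of variables, gives all the counterexamples (Theorem 6.1).
3. Both results rest on codimension estimates for systems of $k\le n-1$ complex polynomials that degenerate along a curve (Theorem 4.1). The degree restrictions there do not depend on $n$ or $k$.

Section 2 collects tools. Section 3 shows which degenerations can destroy (I)–(III), and Section 4 estimates their codimension. Sections 5 and 6 contain the extremal constructions and the main theorems. Section 7 lists what remains open.

## 2. Preliminaries

We use curve selection at infinity, semi-algebraic choice and the monotonicity lemma; see [2, 6]. If $\phi$ is a bounded semi-algebraic function on $(R,\infty)$, then
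$$t\phi'(t)\to0\qquad(t\to\infty).\tag{1}$$
Indeed, $t\phi'(t)$ has a limit in $[-\infty,\infty]$, and a nonzero limit would make $\phi$ unbounded.

In the rest of this section and in Section 4, varieties are complex. Sets defined by the existence of subvarieties of given dimension, degree and span are constructible. The real points of a constructible set of codimension $c$ have real codimension at least $c$.

**Lemma 2.1.** *Let $V$ be a finite-dimensional vector space.*

(i) *If $Z\subset V$ is an algebraic cone and $V'$ is a subspace, then $\operatorname{codim}_VZ\ge\operatorname{codim}_{V'}(Z\cap V')$.*

(ii) *If the fibres $Z_\varepsilon$ of an algebraic subset of $\mathbb C\times V$ are cones containing $0$, then $\dim Z_\varepsilon\le\dim Z_0$ for general $\varepsilon$.*

*Proof.* Every component of a cone contains $0$. Apply at $0$ the dimension inequality for intersections and the upper semicontinuity of local fibre dimension. ∎

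For an irreducible affine variety $X$, let $H_X(j)$ be the dimension of the space of restrictions to $X$ of polynomials of degree at most $j$. A curve has *type $(r,e)$* if it is irreducible of degree $e$ and its affine span has dimension $r$. Write $a^+=\max\{a,0\}$.

**Lemma 2.2 (classical bounds).**

(i) *(Castelnuovo; see [1, III.2].) A curve $C$ of type $(r,e)$, $r\ge2$, and geometric genus $\gamma$ satisfies*
$$H_C(j)\ge1+\sum_{i=1}^j\min\{e,\,i(r-1)+1\},\qquad \gamma\le\sum_{i\ge1}\big(e-1-i(r-1)\big)^+.$$

(ii) *If $X$ is irreducible of dimension $b\ge1$ with $r$-dimensional span, then*
$$H_X(j)\ge\binom{j+b}{b}+(r-b)\binom{j+b-1}{b}.$$

(iii) *(Zariski [13].) Irreducible plane curves of degree $e$ and geometric genus $\gamma$ depend on at most $3e+\gamma-1$ parameters.*

Part (ii) follows from the case of curves by induction, since $H_X(j)-H_X(j-1)\ge H_{X'}(j)$ for a general hyperplane section $X'$.

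**Lemma 2.3.** *For $r\ge3$, the curves of type $(r,e)$ in $\mathbb C^r$ depend on at most*
$$\delta(r,e):=(r+1)e+r-3+\Xi$$
*parameters, where $\Xi:=\sum_{i\ge2}(e-1-i(r-1))^+$.*

*Proof.* Pass to projective closures. Cover the family by finitely many constructible pieces, on each of which a fixed projection to $\mathbb P^2$ is defined on the curve and birational onto its image. Let $\mathcal L$ be the pull-back of $\mathcal O(1)$ to the normalization of the image. We may assume that the genus $\gamma$ and $s:=h^0(\mathcal L)-1$ are constant on each piece. Here $r\le s\le e$.

The curve is determined by its plane image and $r-2$ further sections of $\mathcal L$. Hence the piece has dimension at most $3e+\gamma-1+(r-2)(s+1)$. Castelnuovo's bound for the model in $\mathbb P^s$ gives $\gamma\le e-s+\Xi$. The dimension is therefore at most $4e+\Xi+(r-3)(e+1)=\delta(r,e)$. ∎

## 3. Tangency Variety and Degenerate Points

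Let $\Delta$ be the set of $x\in S$ with the following property: for some set $J$ of active indices with $1\le l+|J|\le n-1$, the vectors $\nabla g_i(x)$ $(i\le l)$ and $\nabla h_j(x)$ $(j\in J)$ are linearly dependent. This set is semi-algebraic.

The arguments in this section adapt those of [5].

**Lemma 3.1.** *Let $z:(R,\infty)\to\Gamma(f,S)\setminus\Delta$ be semi-algebraic, with $\|z(t)\|=t$ and $f\circ z$ bounded. Then $t\,v(z(t))\to0$.*

*Proof.* For large $t$, the curve is $C^1$ and its active set is constant. All active gradients are then orthogonal to $z'(t)$. Also $\langle z,z'\rangle=t$, so $\|z'\|\ge1$. By (1), it suffices to prove
$$v(z(t))\le\max_s|(f_s\circ z)'(t)|.\tag{2}$$
Take nonzero multipliers $(\tau,\lambda,\nu,\mu)$ with $\ell=\mu z(t)$. Pairing with $z'(t)$ gives $\mu t=\sum_s\tau_s(f_s\circ z)'(t)$.

If $\tau\ne0$, normalize $\sum_s\tau_s=1$. Then $v(z(t))\le|\mu|t$, and (2) follows.

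If $\tau=0$, then $\mu=0$. With $J=\{j:\nu_j>0\}$, we obtain a nontrivial relation
$$\sum_i\lambda_i\nabla g_i+\sum_{j\in J}\nu_j\nabla h_j=0.$$
Since $z(t)\notin\Delta$, we have $l+|J|\ge n$, and any $n-1$ of these gradients that include all the $\nabla g_i$ are independent. So they span $z'(t)^\perp$. By adding a large multiple of the relation, we can represent every vector of $z'(t)^\perp$ with nonnegative coefficients on the $\nabla h_j$. Thus $v(z(t))\le|\langle\nabla f_1,z'\rangle|/\|z'\|$, which gives (2). ∎

**Theorem 3.1.** *If $\Delta$ is bounded, then* (I) *holds. Always* (I) ⇒ (II) ⇒ (III). *If $\Delta$ is contained in a finite union of lines, then* (III) *holds.*

*Proof.* The first assertion follows from curve selection and Lemma 3.1.

Let $\bar y\in f(S)$ have bounded section. Put $S'=\{x\in S:f(x)\le\bar y\}$ and $\sigma=\sum_sf_s$. Properness at $\bar y$ means that $S'$ is bounded. Every minimizer of $\sigma$ on $S'$ is a Pareto solution. This proves (II) ⇒ (III).

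If $S'$ is unbounded, choose semi-algebraically, for large $t$, a minimizer $z(t)$ of $\sigma$ on $S'\cap\{\|x\|=t\}$. The Fritz John conditions give $z(t)\in\Gamma(f,S)$. The bounded curve $f(z(t))$ converges to some $y\in T_{\infty,\le\bar y}$. Hence $M$-tameness implies properness. Properness implies the Palais–Smale condition, which implies the Cerami condition. This proves (I) ⇒ (II).

Finally, suppose that $\Delta$ lies in finitely many lines and that there is no Pareto solution. Then every minimizing sequence for $\sigma$ on $S'$ tends to infinity. So $\sigma(z(t))$ converges to $\inf_{S'}\sigma$ and is always larger than this value.

If $z(t)\in\Delta$ for arbitrarily large $t$, then $z(t)$ eventually lies on one line. The polynomial $\sigma$ is bounded on an unbounded subset of that line, so it is constant there. This is a contradiction. Hence Lemma 3.1 applies and gives $y\in K_{\infty,\le\bar y}$. All four conditions therefore fail. ∎

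## 4. Systems That Degenerate along a Curve

Let $1\le k\le n-1$. For $F\in(\mathbb C[x]_{\le d})^k$, put
$$\Sigma(F)=\{x\in\mathbb C^n:F(x)=0,\ \operatorname{rank}DF(x)<k\}.$$
Let $Z_k(r,e)$ be the set of $F$ for which $\Sigma(F)$ contains a curve of type $(r,e)$.

**Theorem 4.1.** *For lines, $\operatorname{codim}Z_k(1,1)\ge\alpha_k$. For $r\ge2$, the codimension of $Z_k(r,e)$ is at least*
$$\alpha_1\ \text{ if }d\ge2,\qquad \alpha_k\ \text{ if }d\ge5,\qquad \beta_1\ \text{ if }d\ge6,\qquad \beta_k\ \text{ if }d\ge16.$$

As in [11], we treat curves of small and large degree separately.

### 4.1. Curves of small degree

For $k\le\rho$ and positive integers $w_j$, consider the $\rho\times k$ matrices whose $j$th row consists of polynomials in $t$ of degree less than $w_j$. Let $\chi_k(w_1,\dots,w_\rho)$ be the codimension of the cone of matrices of rank less than $k$ over $\mathbb C(t)$. By Lemma 2.1(i), it is nondecreasing in each $w_j$. For equal $w_j$ this cone is described in [4].

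**Lemma 4.1.**

(i) *If the $w_j$ differ pairwise by at most one, then $\chi_k\ge\sum_jw_j-k+1$.*

(ii) *Let $u<w$. Then $\chi_k(w,\dots,w,u)$ is at least $(\rho-1)w+u-k+1$ if $k<\rho$, and at least $\rho u$ if $k=\rho$.*

*Proof.* (i) Order the $w_j$ decreasingly and put $N=\sum_jw_j$. The map $(c_j)\mapsto\sum_js^{j-1}c_j(s^\rho)$ identifies columns with polynomials in $s$ of degree less than $N$. For $P\ne0$ with $\deg P\le N-k$, the columns $P,sP,\dots,s^{k-1}P$ are independent over $\mathbb C(s^\rho)$, because $k\le\rho$. So a subspace of dimension $N-k+1$ meets the cone only at $0$.

(ii) For $k=\rho$, apply (i) to $(u+1,\dots,u+1,u)$. For $k<\rho$, let $M$ be the submatrix of long rows.

Suppose $M$ has rank $k-1$. By (i), this costs at least $(\rho-1)w-k+1$ conditions. A kernel vector of $M$ must also annihilate the short row. This determines one of its entries from the others and costs $u$ further conditions.

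Suppose $M$ has rank at most $k-2$. Some column of $M$ lies in the span of the others, and those others are dependent. The dependence costs at least $(\rho-1)w-k+2$ conditions, and the remaining column costs at least $w$. The total exceeds the required bound. ∎

For an irreducible curve $C$, let $c_k(C)$ be the codimension of $\{F:C\subset\Sigma(F)\}$. Put $A:=\alpha_k-1$, so that $A\ge n(d-2)+2$.

**Lemma 4.2.**

(i) *Let $q_2,\dots,q_n$, of degrees $d_j\le d$, vanish on $C$ and have independent gradients at a general point of $C$. Then*
$$c_k(C)\ge kH_C(d)+\chi_k\big(H_C(d-d_2),\dots,H_C(d-d_n)\big).$$

(ii) *If $C$ has $r$-dimensional span, then $c_k(C)\ge rA+n$.*

*Proof.* (i) Vanishing on $C$ costs $kH_C(d)$ conditions. Choose spaces $U_j\subset\mathbb C[x]_{\le d-d_j}$ of dimension $H_C(d-d_j)$ that restrict injectively to $C$. Among the tuples vanishing on $C$, consider $F=\sum_jq_jM_j$ with $M_j\in U_j^k$. On $C$ we have $DF=\sum_jM_j\,dq_j$. Hence $F$ determines the $M_j$, and $C\subset\Sigma(F)$ exactly when the matrix with rows $M_j|_C$ has rank less than $k$.

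Let $t$ be a local parameter at a general point of $C$. Since the Wronskian does not vanish there, $U_j|_C$ has a basis $\phi_{ji}=t^i+O(t^{i+1})$, $0\le i<\dim U_j$. Replace $\phi_{ji}(t)$ by $\varepsilon^{-i}\phi_{ji}(\varepsilon t)$. The Taylor coefficients of the minors are polynomial in $\varepsilon$, and the resulting cones are linearly isomorphic for $\varepsilon\ne0$. At $\varepsilon=0$ we obtain the cone defining $\chi_k$. Now use both parts of Lemma 2.1.

(ii) At a general point and in suitable affine coordinates, $C$ is parametrized by $x_i=t^i+O(t^{i+1})$ for $i\le r$ and $x_i=0$ for $i>r$. The linearly equivalent branches $(\varepsilon^{-i}x_i(\varepsilon t))_i$ specialize to $C_0=\{(t,\dots,t^r,0,\dots,0)\}$. Apply Lemma 2.1(ii) to the Taylor coefficients of $F$ and of the minors of $DF$ along these branches. It gives $c_k(C)\ge c_k(C_0)$.

For $C_0$, take $q_j=x_j-x_1x_{j-1}$ when $j\le r$ and $q_j=x_j$ otherwise. Since $H_{C_0}(j)=rj+1$, part (i) and Lemma 4.1 give
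$$c_k(C_0)\ge k(rd+1)+(n-1)\big(r(d-2)+1\big)-k+1=rA+n.\qquad∎$$

**Lemma 4.3.** *Let $r\ge2$ and $c=\operatorname{codim}Z_k(r,e)$. Then $c\ge\beta_k$ if $d\ge6$ and $e\le2r-1$, or if $d\ge16$ and $e\le5r-5$. Also $c\ge\alpha_k$ if $d\ge5$ and $e\le2r-1$.*

*Proof.* For $d\ge5$ we have $\alpha_k+1\le\beta_k\le2A-3$.

*Case 1: $r\ge3$.* The span depends on $(r+1)(n-r)$ parameters. Lemmas 2.3 and 4.2 give
$$c\ge r(A-n+r+1)-\delta(r,e).$$

If $e\le2r-1$, then $\delta\le2r^2+2r-4$, so $c\ge r(A-n-r-1)+4$. Recall that $3\le r\le n$.

- For $d\ge5$ we have $A\ge3n+2$, so $c\ge3(A-2n-1)+4\ge A+1$.
- For $d\ge6$ we have $A\ge4n+2$. Then $c\ge3A-3n-8$ if $r=3$, and $c\ge4A-8n$ if $r\ge4$. Both are at least $2A-3$.

If $e\le5r-5$, then $\delta\le5r^2+7r-17$, so $c\ge r(A-n-4r-6)+17$. For $d\ge16$ we have $A\ge14n+2$. Then $c\ge3A-3n-37$ if $r=3$, and $c\ge4A-20n-7$ if $r\ge4$. Again both are at least $2A-3$.

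*Case 2: $r=2$.* Here $e\le3$ with $d\ge5$, or $e\le5$ with $d\ge16$. The curves depend on $3(n-2)+e(e+3)/2$ parameters. They are cut out by one equation of degree $e$ and $n-2$ linear equations. Their Hilbert functions are strictly increasing and satisfy $H_C(j)\ge ej-\eta$, where $\eta=e(e-3)/2$. We apply Lemmas 4.2(i) and 4.1(ii).

If $k\le n-2$, we obtain
$$c\ge\psi(e):=k(ed-\eta-1)+(n-2)\big(e(d-1)-\eta-3\big)+ed-2e^2+1.$$
Here $\psi(2)=\beta_k$, and
$$\psi(e+1)-\psi(e)=k(d-e+1)+(n-2)(d-e)+d-4e-2\ge3d-6e-1.$$
All the increments that we need are nonnegative.

If $k=n-1$, we obtain
$$c\ge\psi(e):=(n-1)e(2d-2e+3)-3(n-2)-e(e+3)/2.$$
Again $\psi(2)=\beta_k$, and
$$\psi(e+1)-\psi(e)=(n-1)(2d-4e+1)-e-2\ge2d-5e-1.$$
The increments that we need are nonnegative unless $d=5$. In that case $c\ge\beta_k-1\ge\alpha_k$. ∎

### 4.2. Curves of large degree

For a $k$-tuple $F$ of polynomials on $\mathbb C^r$, put
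$$W(F)=\{(x,[\lambda])\in\mathbb C^r\times\mathbb P^{k-1}:F(x)=0,\ \lambda^{\mathsf T}DF(x)=0\}.$$
Let $\pi$ be the projection to $\mathbb C^r$, which is a closed map. The next lemma is a form of the classical differentiation argument behind Bertini's theorem.

**Lemma 4.4.** *Let $\mathcal T\subset(\mathbb C[x_1,\dots,x_r]_{\le d})^k$ be constructible. Suppose that for each $F\in\mathcal T$, the set $W(F)$ contains an irreducible closed variety $Y$ with*
$$(\dim Y-\dim\pi Y+1)\,H_{\pi Y}(d)\ge c.$$
*Then $\operatorname{codim}\mathcal T\ge c$.*

*Proof.* We may assume that $\mathcal T$ is smooth and irreducible. Partition $\{(F,x,[\lambda]):F\in\mathcal T,\ (x,[\lambda])\in W(F)\}$ into finitely many smooth pieces. By Sard's theorem, some $F\in\mathcal T$ is a regular value of the projection from every piece.

Let $\dot F$ be tangent to $\mathcal T$ at $F$, and let $(x,[\lambda])\in W(F)$. Lift $\dot F$ to a tangent vector of the relevant piece. Differentiating $F(x)=0$ gives $\dot F(x)+DF(x)\dot x=0$. Therefore
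$$\lambda^{\mathsf T}\dot F(x)=0\quad\text{on }W(F).\tag{3}$$

Put $s=\dim Y-\dim\pi Y+1$. Each fibre of $Y\to\pi Y$ spans a subspace of $\mathbb C^k$ of dimension at least $s$. So there is a set $I$ of $s$ coordinates such that this subspace projects onto $\mathbb C^I$ for a Zariski dense set of $x\in\pi Y$. A tuple supported in $I$ that satisfies (3) vanishes on $\pi Y$. Hence (3) imposes at least $sH_{\pi Y}(d)$ independent conditions. ∎

**Lemma 4.5.** *Let $d\ge3$. Suppose that $\theta\ge0$ and $\kappa$ satisfy*
$$\binom{d+1}2\ge\theta+1,\qquad\binom{d+2}2\ge2\theta+\kappa+3,\qquad\binom{d+2}3\ge2\theta+5,\tag{4}$$
*and that every curve $C$ of type $(r,e)$ satisfies*
$$H_C(d-1)\ge\omega:=\theta+r+1,\qquad H_C(d)\ge(r-1)\theta+\kappa.\tag{5}$$
*Then $\operatorname{codim}Z_k(r,e)\ge(n-1)\theta+\kappa$.*

*Proof.* We first show that every irreducible $b$-dimensional $X\subset\mathbb C^r$ containing such a curve satisfies
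$$H_X(d)\ge(r-1)\theta+\kappa+(b-1)\omega.\tag{6}$$
For $b=1$ this is (5). For $b\ge2$, induction from (4) with Pascal's rule gives
$$\binom{d+b-1}b\ge\theta+b-1,\qquad\binom{d+b}{b+1}\ge2\theta+2b+1,\qquad\binom{d+b}b\ge2(b-1)\theta+\kappa+b^2-1.$$
The middle inequality supplies the inductive step for the last. Substituting the first and last into Lemma 2.2(ii) gives (6).

Following [10, 12], we now fix the span and impose equations one at a time. Suppose that $C\subset\Sigma(F)$ spans $L=\mathbb C^r\times\{0\}$. The tuples $F^0=F|_L$ and $F^j=\partial_jF|_L$, $r<j\le n$, can be prescribed independently. In $L\times\mathbb P^{k-1}$, put
$$W_r=W(F^0),\qquad W_j=W_{j-1}\cap\{\lambda^{\mathsf T}F^j=0\}.$$
Then $\pi W_n=\Sigma(F)\cap L$. Choose irreducible components $Y_j$ of $W_j$ with $Y_r\supset\dots\supset Y_n$ and $\pi Y_n\supset C$. Put $a=\dim Y_r$ and $E=\{j:Y_j=Y_{j-1}\}$. At most $a-1$ inclusions are strict, so $|E|\ge n-r-a+1$. There are finitely many pairs $(a,E)$, and we fix one.

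Let $X=\pi Y_r$ and $b=\dim X$. By (6) and $H_X(d)\ge\omega$,
$$(a-b+1)H_X(d)\ge(r-1)\theta+\kappa+(a-1)\omega.$$
By Lemma 4.4, $F^0$ lies in a set of at least this codimension.

Let $j\in E$ and fix $F^0,F^{r+1},\dots,F^{j-1}$. There are finitely many candidates for $Y_{j-1}$, and $\lambda^{\mathsf T}F^j$ vanishes on one of them. Choose $i$ with $\lambda_i\not\equiv0$ on that candidate. Varying only the $i$th entry of $F^j$ shows that the vanishing costs at least $H_C(d-1)\ge\omega$ conditions.

The total is at least $(r-1)\theta+\kappa+(n-r)\omega$. Subtracting the $(r+1)(n-r)$ parameters of $L$ leaves $(n-1)\theta+\kappa$. ∎

*Proof of Theorem 4.1.* For a line, Lemmas 4.2(i) and 4.1(i) give $c_k(C)\ge k(d+1)+(n-1)d-k+1$. Subtracting the $2n-2$ parameters of the line gives $\alpha_k$.

Let $r\ge2$. For $d=2$, Lemma 4.4 on $\mathbb C^n$ gives codimension at least $3=\alpha_1$. For $d\ge3$, apply Lemma 4.5 with the following data. The third column comes from Lemma 2.2 and is used for $j=d-1,d$.

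| Degrees | Curves | $H_C(j)\ge$ | $(\theta,\kappa)$ | Codimension $\ge$ |
|---|---|---|---|---|
| $d\ge3$ | all | $rj+1$ | $(d-2,\ d+1)$ | $\alpha_1$ |
| $d\ge5$ | $e\ge2r$ | $r(2j-1)$ | $(2d-2,\ 1)$ | $\alpha_{n-1}$ |
| $d\ge6$ | $e\ge2r$ | $r(2j-1)$ | $(2d-4,\ 2d-3)$ | $\beta_1$ |
| $d\ge16$ | $e\ge5r-4$ | $j+1+(r-1)(5j-10)$ | $(4d-4,\ -3)$ | $2\alpha_{n-1}-5$ |

Conditions (4) and (5) follow by substitution. For instance, the middle inequality in (4) compares $\binom{d+2}2$ with $3d$, $4d$, $6d-8$ and $8d-8$, respectively. We have $\alpha_{n-1}\ge\alpha_k$ and $2\alpha_{n-1}-5\ge\beta_k$. Lemma 4.3 covers the remaining values of $e$. ∎

**Remark 4.1.** The bound $\beta_1$ in Theorem 4.1 is false for $d=4,5$. Take $n=3$ and $k=1$. A general polynomial with a linear factor is singular along an irreducible plane curve of degree $d-1$. These polynomials have codimension $\binom{d+2}2-3$, which is $12$ and $18$, whereas $\beta_1$ is $13$ and $19$.

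## 5. Palais–Smale Condition and Properness

List the constraints as $F_1,\dots,F_{l+m}$, equations first. We use two real curves, both given by $q_2=\dots=q_n=0$ with $q_j=x_j$ for $j\ge3$:

- the line $C_1$, with $q_2=x_2$;
- the hyperbola $C_2$, with $q_2=x_1x_2-1$, used only when $d\ge4$.

Put $d_j=\deg q_j$ and $t=x_1$, and let $\mathbf e_j$ be the unit vectors. A *cylinder* is a set on which $x_2,\dots,x_n$ are bounded. Its *far points* are those with $|t|$ sufficiently large. If a polynomial $a$ has a prescribed degree bound $s$, let $a^0$ be its coefficient of $x_1^s$. On a cylinder, $a=t^s(a^0+o(1))$ as $|t|\to\infty$.

We define two families of systems. In both, we require $F_i^0>0$ for $i>k$.

**Family A** ($k=k_0$, and $C=C_1$ or $C_2$). Let
$$F_1=\sum_{i,j\ge2}a_{ij}q_iq_j,\qquad F_i=\sum_{j\ge2}b_{ij}q_j\quad(2\le i\le k),$$
with $a_{ij}=a_{ji}$, $\deg a_{ij}\le d-d_i-d_j$ and $\deg b_{ij}\le d-d_j$. We require that $(a^0_{ij})$ be negative definite and that $(b^0_{ij})_{2\le i\le k,\,j\ge3}$ have rank $k-1$.

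**Family B** ($k=n-1$ and $C=C_2$, when $l+m\ge n-1$). Let
$$F_i=a_iq_2^2+\sum_{j\ge3}b_{ij}x_j\quad(i\le k),$$
with $\deg a_i\le d-4$ and $\deg b_{ij}\le d-1$. We require that $a_i^0<0$, and that $(b^0_{ij})$ have rank $n-2$ and a strictly positive left kernel vector.

Call $k$ *admissible* if $d$ is even, or $k=l$, or $k<l+m$.

**Lemma 5.1.** *Every system in these families has the following properties.*

(i) *$S$ contains the points of $C$ with large $t>0$.*

(ii) *In any cylinder, the far common zeros of $F_1,\dots,F_k$ lie on $C$, and no $F_i$ with $i>k$ has a far zero. If $k$ is admissible, all far points of $S$ in the cylinder lie on $C$.*

(iii) *At far points of $C$, the distance from $\mathbf e_2$ to the span of $\nabla F_1,\dots,\nabla F_k$ is bounded away from zero.*

*Proof.* For $i>k$, the sign of $F_i$ at far points is that of $t^d$. This proves (i) and the assertion about these $F_i$ in (ii).

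In Family A, put $u_j=t^{1-d_j}q_j$. On a cylinder,
$$F_1=t^{d-2}\sum_{i,j}\big(a^0_{ij}+o(1)\big)u_iu_j.$$
So a far point lies on $C$ if $F_1=0$, or if $F_1\ge0$ and $t^d>0$.

In Family B, the matrix $(b_{ij}(x))$ has rank $n-2$ at far points. It has a left kernel vector $\lambda(x)$ converging to some $\lambda^0>0$. Then
$$\sum_i\lambda_i(x)F_i(x)=t^{d-4}\Big(\sum_i\lambda_i^0a_i^0+o(1)\Big)q_2^2.$$
Suppose that $F_1,\dots,F_k$ all vanish, or that they are nonnegative and $t^d>0$. Then $q_2=0$ and all these $F_i$ vanish. The rank condition gives $x_3=\dots=x_n=0$.

It remains to consider far points with $t^d<0$ for admissible $k$. If $k=l$, feasibility forces $F_1=\dots=F_k=0$. If $k<l+m$, then $F_{k+1}<0$ and the point is infeasible. This proves (ii).

For (iii), in Family A we have $\nabla F_1=0$ on $C$, and $t^{1-d}\nabla F_i\to\sum_jb^0_{ij}\mathbf e_j$ for $2\le i\le k$. These limits and $\mathbf e_2$ are independent. In Family B, the gradients on $C$ lie in the span of $\mathbf e_3,\dots,\mathbf e_n$. ∎

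Enlarge each family by affine changes of variables. In Family A, also allow $F_1$ to be replaced by $F_1+\sum_{i=2}^kc_iF_i$ with $c_i\in\mathbb R$. When $k\ge2$, this only recombines equations. If the objective is transported along, these operations preserve $f(S)$, properness and $\widetilde K_\infty$.

**Lemma 5.2.** *The enlarged families contain semi-algebraic sets of the following codimensions: $\alpha_k$ for Family A on $C_1$, $2\alpha_k-5$ for Family A on $C_2$, and $\beta_{n-1}$ for Family B.*

*Proof.* Before enlargement, each family is a nonempty open semi-algebraic subset of a linear subspace of $\mathcal D$. We compute the codimension of that subspace by expanding in the variables that vanish on the span of $C$.

On $C_1$, the polynomial $F_1$ has no terms of order $0$ or $1$ in $x_2,\dots,x_n$. On $C_2$, its term of order $0$ in $x_3,\dots,x_n$ is divisible by $q_2^2$, and its first-order coefficients are divisible by $q_2$. In Family B, the term of order $0$ of each $F_i$, $i\le k$, is divisible by $q_2^2$. This gives the following counts.

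| Family | Codimension of the subspace | Added parameters |
|---|---|---|
| A on $C_1$ | $k(d+1)+(n-1)d$ | $(2n-2)+(k-1)$ |
| A on $C_2$ | $4d-2+(n-2)(2d-1)+(k-1)(2d+1)$ | $(3n-1)+(k-1)$ |
| B | $(n-1)(4d-2)$ | $3n-1$ |

The added parameters are the affine image $C'$ of $C$ and the constants $c_i$. For each $C'$ we choose, semi-algebraically, one affine automorphism taking it to $C$.

The resulting parametrization has finite fibres. Indeed, by Lemma 5.1(ii), an arc of $C'$ is open in the real zero set of the first $k$ constraints. So $C'$ is one of the finitely many components of the Zariski closure of the one-dimensional part of that set. The relation among the gradients along $C'$ then determines the $c_i$. Subtracting the last column from the middle one proves the lemma. ∎

**Theorem 5.1.** *All four failure sets have codimension at least $n(d-2)+3$. If $l\le1$ or $d\ge5$, the following hold.*

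(i) $\operatorname{codim}\mathcal B_{\rm I}=\alpha_{k_0}$.

(ii) *$\operatorname{codim}\mathcal B_{\rm II}\ge\alpha_{k_0}$, with equality if $d$ is even or $(l,m)\ne(0,1)$.*

(iii) *$\operatorname{codim}\mathcal B_{\rm CQ}$ equals $\alpha_{k_0}$ if $l+m<n$, and $\min\{\alpha_{k_0},\,n(d-1)+2\}$ if $l+m\ge n$.*

*Proof. Lower bounds.* If (I), (II) or (III) fails, then $\Delta$ is unbounded by Theorem 3.1. So $\Sigma(F)$ is infinite for a subsystem $F$ of $k$ constraints, with $k_0\le k\le n-1$. It contains an irreducible curve, whose degree can be bounded in terms of $n$ and $d$ by Bézout's theorem. Theorem 4.1 gives the stated bounds.

If $(\mathrm{MFCQ})_\infty$ fails, the active gradients are dependent at infinitely many points with the same active set. Either the preceding argument applies, or $n$ of the constraints vanish on a common curve.

In the second case we use the argument of [12]. Restrict to the $r$-dimensional span of the curve and impose the $n$ equations successively, as in Lemma 4.5. At least $n-r+1$ of them vanish on a component of the preceding zero set that contains the curve. Each of these costs at least $rd+1$ conditions. The codimension is therefore at least
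$$(n-r+1)(rd+1)-(r+1)(n-r)=r(n-r+1)(d-1)+r+1\ge n(d-1)+2\ge\alpha_1.$$

*Upper bounds.* Take Family A on $C_1$ and the scalar objective
$$\varphi=(x_2+1)^2+x_3^2+\dots+x_n^2.$$
Its sublevel sets are cylinders. On $C_1$ we have $\varphi=1$, $\nabla\varphi=2\mathbf e_2$ and $\nabla F_1=0$. Hence $(\mathrm{MFCQ})_\infty$ fails and $\varphi$ is not proper at $1$. Taking $\tau=0$ and $\mu=0$ shows that $1\in T_\infty$, also after enlarging the family.

If $k_0$ is admissible, Lemma 5.1 gives $\widetilde K_\infty=\emptyset$, so (I) and (II) fail. Otherwise $d$ is odd and $(l,m)=(0,1)$. At far points of a cylinder, the only constraint is then inactive or has zero gradient. So $v=\|\nabla\varphi\|=2\sqrt\varphi$ there. Thus $1\notin\widetilde K_\infty$, and (I) still fails. Lemma 5.2 gives codimension $\alpha_{k_0}$.

Finally, let $l+m\ge n$. Take $F_i=\sum_{j\ge2}b_{ij}x_j$ for $i\le n$, with $\deg b_{ij}\le d-1$. Require that $(b_{ij}^0)$ have rank $n-1$ and a strictly positive left kernel vector, and that $F_i^0>0$ for $i>n$.

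For large $t>0$, the point $t\mathbf e_1$ is feasible and a positive combination of its active gradients vanishes. So $(\mathrm{MFCQ})_\infty$ fails. Near such a point, $C_1$ is the whole common zero set of $F_1,\dots,F_n$, by the rank condition. The count in Lemma 5.2 now gives codimension $n(d+1)-(2n-2)=n(d-1)+2$. ∎

## 6. Existence of Pareto Solutions

Put
$$\beta:=\min\big\{\beta_k:k_0\le k\le\min\{l+m,n-1\}\big\}.$$
The minimum is attained at $k=k_0$ or at $k=n-1$. For $l\le1$ it equals $2n(d-2)+1$.

**Theorem 6.1.** *Suppose that $l\le1$ and $d\ge6$, or that $d\ge16$. Then*
$$\operatorname{codim}\mathcal B_{\rm III}\ge\beta.$$
*Equality holds except possibly when $d$ is odd and*
$$(l,m)=(0,1)\qquad\text{or}\qquad l+m=n-1,\quad 0<2dm<n-2.\tag{7}$$
*Outside these exceptions, there is a semi-algebraic set of codimension $\beta$ in $\mathcal D$ with the following property. For each of its systems and each $p$, some quartic $f$ is bounded below and satisfies the Palais–Smale condition at every level, yet* (VPO) *has no Pareto solution.*

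*Proof.* Suppose that (III) fails. By Theorem 3.1, $\Delta$ is not contained in finitely many lines. The real points of a complex line lie on a real line. Hence there is a subsystem $F$ of $k$ constraints, $k_0\le k\le\min\{l+m,n-1\}$, for which $\Sigma(F)$ is not a finite union of points and lines.

Then $\Sigma(F)$ contains an irreducible curve other than a line: either a component, or the intersection of a higher-dimensional component with general quadrics. Its degree is bounded in terms of $n$ and $d$. Theorem 4.1 gives codimension at least $\beta$.

For equality, use Family A on $C_2$ if $k_0\le n-2$ and $\beta=\beta_{k_0}$. Otherwise use Family B. We check admissibility. The value $k_0$ is inadmissible only when $d$ is odd and $(l,m)=(0,1)$. If $k_0\le n-2$, Family B is used only when $\beta_{n-1}<\beta_{k_0}$, that is, when $2d(n-1-k_0)<n-2$. This forces $k_0=l\ge2$. The value $n-1$ is then inadmissible exactly when $d$ is odd and the second alternative in (7) holds.

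So the chosen $k$ is admissible. We use a variant of the classical polynomial $(x_1x_2-1)^2+x_2^2$:
$$\varphi=(x_1x_2+x_2-1)^2+(x_1x_2-1)^2+x_3^2+\dots+x_n^2.$$
It is positive everywhere, and its sublevel sets are cylinders. At the point $(t,t^{-1},0,\dots,0)$ of $C_2$,
$$\varphi=t^{-2},\qquad\nabla\varphi=2t^{-1}(t^{-1},\,t+1,\,0,\dots,0)\longrightarrow2\mathbf e_2\quad(|t|\to\infty).$$
By Lemma 5.1(i), $\inf_S\varphi=0$, and this infimum is not attained.

Consider a sequence in $S$ that tends to infinity with $\varphi$ bounded. By Lemma 5.1(ii), it eventually lies on $C_2$, with only $F_1,\dots,F_k$ active. By Lemma 5.1(iii), $v$ stays away from zero along it. Thus $\widetilde K_\infty=\emptyset$.

The map $f=(\varphi,\dots,\varphi)$ has the same Rabier function and has no Pareto solution. Lemma 5.2 completes the proof. ∎

**Corollary 6.1.** *Assume the degree hypothesis of Theorem 6.1. Let $\Phi:\mathbb R^s\to\mathcal D$ be semi-algebraic, with $s<\beta$. For every $w$ in a dense open subset of $\mathcal D$, all systems $\Phi(u)+w$, $u\in\mathbb R^s$, satisfy* (III). *Outside the exceptions of Theorem 6.1, this is false for $s=\beta$.*

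*Proof.* The bad translations lie in $\mathcal B_{\rm III}-\Phi(\mathbb R^s)$, which has positive codimension. For $s=\beta$, let $\Phi$ parametrize an affine subspace meeting transversally a smooth piece of codimension $\beta$ in $\mathcal B_{\rm III}$. Every small translate still meets that piece. ∎

**Example 6.1.** Take two or more inequalities of degree at most $6$ in $10$ variables, and no equations. Then $(\mathrm{MFCQ})_\infty$, (I) and (II) fail in codimension exactly $43$. The existence theorem fails in codimension exactly $81$.

## 7. Conclusions and Further Discussions

In the ranges treated here, the results of [5] have two different thresholds. Degeneration along a line is enough to separate the Palais–Smale condition from properness. It cannot destroy existence, because a polynomial that is bounded on a half-line is constant there. Existence first fails for systems that degenerate along a hyperbola, at roughly twice the codimension.

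Two questions remain open.

1. **Small degrees.** We have not determined the first threshold for $l\ge2$ and $d\le4$. We have not determined the second for $d\le5$, or for $l\ge2$ and $d\le15$. Remark 4.1 shows that the geometric estimate for the second threshold does change in small degree.
2. **The exceptions in odd degree.** In these cases we prove only lower bounds for $\mathcal B_{\rm III}$, and likewise for $\mathcal B_{\rm II}$ when $(l,m)=(0,1)$. The second-order term in our construction changes sign between the two ends of the curve, and no spare inequality is available to remove one end.
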